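\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.05in]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\sJ}{\mathscr{J}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\pa}{\partial}
\newcommand{\e}{\varepsilon}
\newcommand{\f}{\varphi}

\title{\bf The HJB Equation of a Mean-field Limit Order Book Model -- A Counterexample and a Short Proof of Two Corrected Versions}
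\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Ma and Noh \cite{MN} that the value function of their mean-field limit order book model is a viscosity solution of a Hamilton-Jacobi-Bellman (HJB) equation. An explicit example shows that the theorem is false as stated. We then prove two corrected versions, for bounded Lipschitz coefficients and finite jump measures with square integrable order sizes. The first keeps the equation, up to corrected signs and reflection terms, and takes the mean field to be a conditional law. The second keeps the value function, and poses the equation on joint laws. Both follow from a first-order expansion over one deterministic time step. No It\^o formula on the Wasserstein space and no stopping argument is needed.
\end{abstract}

\noindent{\bf Keywords.} Limit order book, mean-field control, reflected SDEs with jumps, dynamic programming, viscosity solution.

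\medskip
\noindent{\it 2020 AMS Mathematics subject classification:} 49L25, 60H30, 91G15, 93E20.

\section{Introduction}

In an order-driven market the cost of a large trade is determined by the shape of the limit order book (LOB), and one would like to derive this shape from the behavior of the liquidity providers. Ma, Wang and Zhang \cite{MWZ} obtained it from an equilibrium utility function. Ma and Noh \cite{MN} proposed to obtain that function, in turn, from the value $v(x,q,\mu)$ of a control problem for a representative seller. Here $x$ is the mid price, $q$ is the liquidity, and $\mu$ is the law of the liquidity in the population. Their main result \cite[Theorem 6.1]{MN} asserts that $v$ is a viscosity solution of an HJB equation in these three variables. (All our comments on \cite{MN} concern its arXiv version of February 2020.)

Our aim is a simpler proof of this result, to the extent that it is true. {\it As stated it is false}: Theorem \ref{counter} shows that either viscosity inequality can fail at an interior point, even when the control has no effect and there are no buy orders. The reason is that the law in the model is averaged over the paths of the price, whereas the law in the equation reacts to the realized price. Hence the model or the equation has to change. We treat both options, assuming only bounded Lipschitz coefficients and finite jump measures with square integrable order sizes.

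\begin{itemize}
\item Theorem \ref{main} keeps the equation. The population is given its own initial state and order flow, unobserved by the seller, and its law is conditioned on the seller's information. The resulting value function is a viscosity solution of the equation of \cite{MN}, once the signs in one integral are corrected and the reflection at zero is accounted for. The Dirichlet condition listed in \cite{MN} is false and is dropped.
\item Theorem \ref{joint} keeps the model. The original $v$ is the restriction of a function of the joint law of the price and the two liquidities, and this function is a viscosity solution of the corresponding HJB equation.
\end{itemize}

The argument in \cite{MN} rests on an It\^o formula for reflected mean-field SDEs with jumps, whose proof is deferred to a thesis. It also uses Lipschitz regularity of the value function, and a contradiction argument with exit times. We need none of these. All increments of the liquidity are dominated by a single process $D$, which does not depend on the control and satisfies $\E D_t=O(t)$. A test function can therefore be replaced by one that is linear in the measure, at a cost $o(t)$ that is uniform in the control. The classical It\^o formula and the dynamic programming principle (DPP) at a deterministic time then give both inequalities at once.

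We should point out where the ingredients come from. The closest earlier work is that of Pham and Wei \cite{PW}, from which we take the conditional formulation. They treat diffusions without reflection, by means of an It\^o formula for conditional laws. It is well known that mean-field control requires an enlarged state for the DPP to hold (see, e.g., \cite{BLL,DPT}). For the unconditional problem we follow the scheme of \cite{CGKPR}, with a partition argument from \cite{Card} and with linear derivatives as in \cite{BIRS}. The conditioning and covering steps in the DPP are classical (cf.\ \cite{BT,CTT}). Linearization in the measure underlies proofs of It\^o formulas for flows of laws, such as \cite{FTT,TT}; our point is that a single step of it suffices here. We refer to \cite{LW,Shao} for other control problems with reflected McKean-Vlasov dynamics.

The plan is as follows. In \S2 we construct the dynamics and prove the one-step estimate. In \S3 we formulate the control problem and give the counterexample. The DPP is proved in \S4 and the two corrected theorems in \S5. We close in \S6 with a comment on the equilibrium utility.

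\section{Preliminaries}

Let $(\Omega,\cF,\PP)$ carry the following mutually independent objects: a $\sigma$-field $\cG$ supporting a uniform random variable; Brownian motions $W$ and $B$; and Poisson random measures $N^s$ on $\R_+\times A\times\R_+$ and $N^b$ on $\R_+\times\R$, with intensities $dt\,\nu^s(dz)\,dp$ and $dt\,\nu^b(dz)$. Let $(\cF_t)$ be the augmented filtration that they generate. A {\it control} is a predictable process $l$ with values in $\R_+$. We write $(\tilde\Omega,\tilde\cF,\tilde\PP)$ for a copy of this space; a tilde always marks a copy, never a compensated measure.

We denote by $\cW_1,\cW_2$ the Wasserstein distances, and by $\sP_2(\cdot)$ the laws with finite second moment, equipped with $\cW_2$. The Lions derivative of $g:\sP_2(\R)\to\R$ is defined by
$g(\PP_{\xi+\eta})=g(\PP_\xi)+\E[\pa_\mu g(\PP_\xi,\xi)\eta]+o(\|\eta\|_2)$.
Throughout, {\it constants $C$ and error terms $o(t)$ are uniform in the control}.

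\begin{assum}\label{A}
The measures $\nu^s,\nu^b$ are finite, $\int z^2\nu^b(dz)<\infty$, and $\rho>0$. The measurable functions $b(x)$, $\sigma(x)$, $\lambda(q,\mu)\ge0$, $h(x,q,l,z)$, $a(x,q,\mu,l)$ and $c(x,q,l)$ are bounded. They are Lipschitz in $(x,q,\mu)$, with the distance $\cW_1$ for $\mu$, uniformly in $(l,z)$.
\end{assum}

This assumption is in force from now on. Each of its conditions is listed in \cite[\S2 and Assumption 4.2]{MN} or used in the proofs there. We do not need the differentiability, monotonicity and convexity conditions of \cite{MN}, nor its lower bound on $\rho$.

\subsection{Mean-field SDEs with reflection}

The mid price solves $dX_t=b(X_t)dt+\sigma(X_t)dW_t$, and the running profit is
\[
L(x,q,\mu,l):=c(x,q,l)\,\lambda(q,\mu)\int_A h(x,q,l,z)\,\nu^s(dz).
\]
The liquidity in \cite{MN} has drift $a$, compensated jumps $h$ at rate $\lambda\nu^s$, and compensated jumps $-z$ at rate $\nu^b$, and it is reflected at zero. We merge the two sources of jumps into one Poisson measure $N$, with finite intensity $\nu$ on the mark space $E:=(A\times[0,\sup\lambda])\sqcup\R$, and put
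\[
\gamma(x,q,\mu,l,e):=\begin{cases}h(x,q,l,z)\1_{\{p\le\lambda(q,\mu)\}},&e=(z,p),\\ -z,&e=z\in\R,\end{cases}
\qquad \beta:=a-\int_E\gamma\,d\nu .
\]
Then $\beta$ and $L$ are bounded, $|\gamma|\le\kappa(e)$ for some $\kappa\in L^2(\nu)$, and, primes denoting a second set of arguments,
\begin{equation}\label{lip}
|\beta-\beta'|+|L-L'|+\int_E|\gamma-\gamma'|\,d\nu\le C\big(|x-x'|+|q-q'|+\cW_1(\mu,\mu')+\1_{\{l\ne l'\}}\big).
\end{equation}
Given a flow of laws $(\mu_t)$ and $Q_0\ge0$, the liquidity equation reads
\begin{equation}\label{Q}
Q=\Gamma\Big(Q_0+\int_0^\cdot\beta(X_r,Q_r,\mu_r,l_r)\,dr+\int_0^\cdot\!\!\int_E\gamma(X_r,Q_{r-},\mu_r,l_r,e)\,N(dr\,de)\Big).
\end{equation}
Here $\Gamma(Y)_t=Y_t+\sup_{r\le t}Y_r^-$ is the Skorokhod map, which is $2$-Lipschitz in the sup-norm. At an atom of $N$ the process moves to $(Q_{t-}+\gamma)^+$. Between atoms it is Lipschitz, and $\dot Q=\beta+\beta^-\1_{\{Q=0\}}$ a.e., because $\dot Q=0$ a.e.\ on $\{Q=0\}$. Hence, for every control and $s\le t$,
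\begin{equation}\label{D}
|Q_t-Q_s|\le D_t-D_s,\qquad\text{where } D_t:=t\sup|\beta|+\int_0^t\!\!\int_E\kappa(e)\,N(dr\,de).
\end{equation}
Note that $\E[D_t+D_t^2]\le Ct$ for $t\le1$.

The model has two liquidity processes: $Q$, which enters the profit, and $R$, which generates $\mu$. (They are $Q^{q,\xi}$ and $Q^\xi$ in \cite{MN}.) Put $Z:=(X,Q,R)$, with values in $S:=\R\times\R_+^2$. We consider two systems.
\begin{itemize}
\item[{\bf(U)}] {\it Unconditional law, as in \cite{MN}.} Both $Q$ and $R$ solve \eqref{Q}, $Z_0\in L^2(\cF_0;S)$, and $\mu_t=\PP_{R_t}$.
\item[{\bf(C)}] {\it Conditional law.} The processes $X,Q,l$ live on $\Omega$, $(X_0,Q_0)$ is deterministic, and $Q$ solves \eqref{Q}. The process $R$ solves \eqref{Q} on $\Omega\times\tilde\Omega$, with $\tilde N$ in place of $N$ and $R_0\in L^2(\tilde\cG;\R_+)$, and $\mu_t(\omega)=\tilde\PP_{R_t(\omega,\cdot)}$. In this case $\E$ denotes expectation on the product space.
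\end{itemize}

\begin{lem}\label{wp}
For each control, {\rm(U)} and {\rm(C)} have unique solutions. Two solutions of the same system satisfy
\begin{equation}\label{stab}
\E\sup_{t\le T}|Z_t-Z'_t|\le C_T\,\delta_T,\qquad \delta_T:=\E\Big[|Z_0-Z_0'|+\int_0^T\1_{\{l_t\ne l_t'\}}dt\Big].
\end{equation}
\end{lem}

\begin{proof}
The bound for $X$ follows from the usual $L^2$ estimate, conditionally on $\cF_0$. Consider adapted c\`adl\`ag pairs $(Q,R)$ obeying \eqref{D}, with $\tilde D$ for $R$ in (C). For these $\mu$ is continuous and adapted, hence predictable. The right side of \eqref{Q} maps such a pair to another one, $(\hat Q,\hat R)$. In both systems $\E\cW_1(\mu_r,\mu_r')\le\E|R_r-R_r'|$. So \eqref{lip} and the compensation formula give, for $t\le T$,
\[
\E\sup_{r\le t}|(\hat Q,\hat R)_r-(\hat Q',\hat R')_r|\le C_T\,\delta_T+C\int_0^t\E|(Q,R)_r-(Q',R')_r|\,dr .
\]
Picard iteration yields existence, and Gronwall's lemma yields \eqref{stab} and uniqueness.
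\end{proof}

\begin{rem}\label{flow}
The iterates are built from $X$ by pathwise integration and by taking laws. Induction therefore gives the following facts.

(i) In (U), let the control be a fixed functional of the noise $(W,B,N^s,N^b)$ and of an $\cF_0$-measurable variable $\eta$. Then the law of $(Z_t,l_t)$ is determined by that of $(Z_0,\eta)$.

(ii) In (C), the iteration for $R$ converges under $\tilde\PP$ for each fixed $\omega$, by the same estimate. The path $\mu(\omega)$ is determined by $\mu_0$, $X(\omega)$ and $l(\omega)$. The process $\Theta:=(X,Q,\mu)$ is jointly measurable in $\Theta_0$, the noise, and any measurable parameter of the control. Since $R_t(\omega,\cdot)$ is independent of the later increments of $\tilde N$, uniqueness gives the {\it flow property}: after time $t$, $\Theta$ is the solution started from $\Theta_t$ with the shifted noise and control.
\end{rem}

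\subsection{A one-step It\^o estimate}

For $n=1,2$ let $\cC_n$ be the space of functions $f(x,\mathbf q)$ on $\R\times\R_+^n$ with bounded continuous derivatives $\pa_xf$, $\pa_{xx}f$, $\pa_{q_i}f$. Let $\|f\|$ be the sum of the sup-norms of these derivatives. Write $\beta_i,\gamma_i$ for the coefficients at $(x,q_i,\mu,l)$, let $\boldsymbol\gamma=(\gamma_i)$, and take positive parts componentwise. We define
\begin{align*}
\sA^{l,\mu}f&:=b\,\pa_xf+\tfrac12\sigma^2\pa_{xx}f+\sum_i\beta_i\,\pa_{q_i}f+\int_E\big[f(x,(\mathbf q+\boldsymbol\gamma)^+)-f(x,\mathbf q)\big]d\nu,\\
\sA^{l,\mu}_\pm f&:=\sA^{l,\mu}f\pm\sum_i\1_{\{q_i=0\}}\,\beta_i^-\,(\pa_{q_i}f)^\pm .
\end{align*}

\begin{lem}\label{step}
Let $Y$ be $(X,Q,R)$ in {\rm(U)}, or either of $(X,Q)$ and $(X,R)$ in {\rm(C)}. For $f$ in the corresponding space $\cC_n$ we have $|\E[f(Y_t)-f(Y_0)]|\le C\|f\|t$, with $C$ independent of $f$, and
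\[
\E\int_0^t\sA_-^{l_r,\mu_0}f(Y_0)\,dr-o(t)\le\E[f(Y_t)-f(Y_0)]\le\E\int_0^t\sA_+^{l_r,\mu_0}f(Y_0)\,dr+o(t).
\]
\end{lem}

\begin{proof}
The liquidities have finite variation, so the classical It\^o formula gives
\[
\E[f(Y_t)-f(Y_0)]=\E\int_0^t\Big(\sA^{l_r,\mu_r}f+\sum_i\1_{\{q_i=0\}}\beta_i^-\pa_{q_i}f\Big)(Y_r)\,dr .
\]
The integrand is bounded by $C\|f\|$ and is at most $\sA_+^{l_r,\mu_r}f(Y_r)$. By \eqref{lip}, and because the sets $\{q_i=0\}$ are closed,
\begin{equation}\label{usc}
\limsup_{(y',\mu')\to(y,\mu)}\ \sup_{l\ge0}\big[\sA_+^{l,\mu'}f(y')-\sA_+^{l,\mu}f(y)\big]\le0 .
\end{equation}
Take any $t_j\downarrow0$ and any controls $l^j$, and substitute $r=st_j$ with $s\in[0,1]$. By \eqref{D}, the corresponding states $(Y^j_{st_j},\mu^j_{st_j})$ converge a.s.\ to $(Y_0,\mu_0)$. Fatou's lemma and \eqref{usc} give the upper bound along this sequence, hence uniformly in the control. The lower bound is the upper bound for $-f$.
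\end{proof}

Writing $L_r:=L(X_r,Q_r,\mu_r,l_r)$, we also obtain from \eqref{lip} and \eqref{D} that
\begin{equation}\label{Lstep}
\E\int_0^te^{-\rho r}L_r\,dr=\E\int_0^tL(X_0,Q_0,\mu_0,l_r)\,dr+o(t).
\end{equation}

\section{The seller's control problem}

\subsection{Problem formulation}

In either system the seller maximizes $\Pi:=\E\int_0^\infty e^{-\rho t}L_t\,dt$. By \eqref{lip} and \eqref{stab}, the payoffs for two sets of data satisfy
\begin{equation}\label{Pi}
|\Pi-\Pi'|\le C_T\,\delta_T+Ce^{-\rho T},\qquad T>0.
\end{equation}
The controls in \cite{MN} are required to be integrable. This does not affect the supremum, as one sees by applying \eqref{Pi} to $l_t'=l_t\1_{\{t\le n,\,l_t\le n\}}$.

Equation \eqref{Q} needs a nonnegative initial value, so the state space is $\sD:=\R\times\R_+\times\sP_2(\R_+)$, with the sum of the three distances. For $\theta=(x,q,\mu)\in\sD$ we set
\begin{align*}
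v(\theta)&:=\sup_l\Pi\quad\text{in (U), with $Z_0=(x,q,\xi)$ and $\PP_\xi=\mu$};\\
u(\theta)&:=\sup_l\Pi\quad\text{in (C), with $\Theta_0=\theta$}.
\end{align*}
Thus $v$ is the value function of \cite{MN}; Proposition \ref{dppU} will show that the choice of $\xi$ is immaterial. Clearly $u=v$ if $\lambda$ and $a$ do not depend on $\mu$.

A {\it test function} is a function $\f$ on $\R\times\R_+\times\sP_2(\R)$ such that $\f(\cdot,\cdot,\mu)\in\cC_1$ for each $\mu$, and $\pa_\mu\f(\theta,y)$ exists and is bounded and jointly continuous. This includes the class $\mathbb C_b^{2,(2,1)}$ of \cite{MN}. Given $\theta=(x,q,\mu)$, we put
\begin{equation}\label{fF}
f:=\f(\cdot,\cdot,\mu),\qquad F(y):=\int_0^y\pa_\mu\f(\theta,y')\,dy',
\end{equation}
and regard $F$ as an element of $\cC_1$ that does not depend on the price. The HJB equation is
\begin{equation}\label{HJB}
\rho\f(\theta)=\sup_{l\ge0}\big[\sJ^l\f(\theta)+L(\theta,l)\big],\qquad
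\sJ^l\f(\theta):=\sA^{l,\mu}f(x,q)+\int\sA^{l,\mu}F(x,y)\,\mu(dy).
\end{equation}
Substituting $\beta=a-\int\gamma\,d\nu$ and $F(y+\gamma)-F(y)=\gamma\int_0^1\pa_\mu\f(\theta,y+s\gamma)ds$, one recovers the operator \cite[(6.2)]{MN}, with two corrections. First, jumps are truncated at zero. Second, the term printed there as $-\int[\f(q-z)-\f(q)-z\pa_q\f]\,d\nu^b$ becomes $+\int[\f((q-z)^+)-\f(q)+z\pa_q\f]\,d\nu^b$. If $\nu^b=0$ and $h\ge0$, the two operators are identical.

\subsection{A counterexample}

The assertion of \cite[Theorem 6.1]{MN} is that $\rho\f-\sup_l[\sJ^l\f+L]\le0$ (resp.\ $\ge0$) at each point where $v-\f$ has a strict maximum (resp.\ minimum) equal to zero, for $\f\in\mathbb C_b^{2,(2,1)}$.

\begin{thm}\label{counter}
There are coefficients satisfying Assumptions 2.1 and 4.2 of \cite{MN}, with $\nu^b=0$ and $h>0$, for which $v$ is not a subsolution in this sense. There are also such coefficients for which $v$ is not a supersolution.
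\end{thm}

\begin{proof}
Let $b=0$, $\nu^b=0$ and $\nu^s(A)=1$. Choose $\sigma,h,\Lambda\in C_b^\infty(\R)$ such that
\begin{itemize}
\item $\sigma$ vanishes outside $(1,2)$, and $\sigma(3/2)\ne0$;
\item $h\ge1/2$, and $h(x)=x$ on $[1,2]$;
\item $\Lambda>0$, and $\Lambda(s)=e^{-s}$ for $s\ge0$.
\end{itemize}
Write $\bar\mu$ for the mean of $\mu$. Take $h=h(x)$, $\lambda=\Lambda(\bar\mu)$, $a=\lambda h$, and $c=h^{k-1}$ with $k\in\{0,1\}$. Then $\beta=0$ and $L=h^k\lambda$. No coefficient depends on $q$ or $l$, so the monotonicity and convexity conditions of \cite{MN} hold trivially. Its remaining conditions hold for $\rho$ large.

The price is constant if $x\notin(1,2)$, and otherwise it is a martingale in $[1,2]$. Hence $\E h(X_t)=h(x)$. Taking expectations in \eqref{Q} gives $\frac d{dt}\bar\mu_t=h(x)e^{-\bar\mu_t}$, that is, $e^{\bar\mu_t}=e^{\bar\mu}+th(x)$. Therefore
\[
v(x,q,\mu)=w(x,\bar\mu),\qquad w(x,s):=\int_0^\infty e^{-\rho t}\frac{h(x)^k\Lambda(s)}{1+t\,h(x)\Lambda(s)}\,dt .
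\]
Since $w\in C_b^\infty(\R^2)$, this formula defines an element of $\mathbb C_b^{2,(2,1)}$. Integration by parts in $t$ gives $\rho w=h\Lambda\,\pa_sw+h^k\Lambda$ for $s\ge0$. On the other hand, $\sJ^lv=\frac12\sigma^2\pa_{xx}w+h\Lambda\,\pa_sw$. Thus
\begin{equation}\label{defect}
\rho v-\sup_l[\sJ^lv+L]=-\tfrac12\sigma^2\,\pa_{xx}w .
\end{equation}
For $x\in(1,2)$ and $t>0$,
\[
\pa_{xx}\frac{x}{e^s+tx}=\frac{-2te^s}{(e^s+tx)^3}<0,\qquad
\pa_{xx}\frac1{e^s+tx}=\frac{2t^2}{(e^s+tx)^3}>0 .
\]
So at $\theta_0=(3/2,1,\delta_1)$ the quantity \eqref{defect} is positive if $k=1$ and negative if $k=0$.

To make the extremum strict, let $\chi(s)=1-e^{-s^2}$ and $\psi=\chi(x-3/2)+\chi(q-1)+\int\chi(y-1)\mu(dy)$. This function is in $\mathbb C_b^{2,(2,1)}$, vanishes at $\theta_0$, and is positive elsewhere. For small $\e>0$, the function $v+\e\psi$ violates the subsolution inequality when $k=1$, and $v-\e\psi$ violates the supersolution inequality when $k=0$.
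\end{proof}

\begin{rem}
The step that fails in \cite{MN} is the DPP. In the example,
$w(x,\bar\mu)=\E\int_0^te^{-\rho r}L_r\,dr+e^{-\rho t}w(x,\bar\mu_t)$,
whereas \cite[Theorem 5.1]{MN} has $\E w(X_t,\bar\mu_t)$ in the last term. For $x=3/2$ the two differ, by the strict Jensen inequality. The example also has $v>0$ at $q=0$, contrary to the Dirichlet condition in \cite[(6.1)]{MN}. That condition is not part of the definition of viscosity solution in \cite{MN}, and we do not impose it.
\end{rem}

\section{Dynamic programming principle}

Let $\Xi^t$ denote the increments of the noise after time $t$. They are independent of $\cF_t$ and have the law of $\Xi^0$. We need two elementary facts.

\begin{lem}\label{elem}
{\rm(i)} Let $(g_\alpha)$ be a uniformly bounded, equicontinuous family on a separable metric space, and let $\e>0$. Then $g=\sup_\alpha g_\alpha$ is continuous, and there is a countably valued Borel map $\alpha(\cdot)$ with $g_{\alpha(y)}(y)>g(y)-\e$ for all $y$.

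{\rm(ii)} Given $t\ge0$, every control satisfies $l_{t+s}=\ell_s(\eta,\Xi^t)$, $ds\otimes d\PP$-a.e. Here $\eta$ is an $\cF_t$-measurable random sequence, and $\ell$ is jointly Borel in $\eta$ and predictable in the noise.
\end{lem}

\begin{proof}
(i) Continuity is clear. The open sets $\{g_\alpha>g-\e\}$ cover the space. Take a countable subcover, and choose its first member containing $y$.

(ii) This holds for the processes $\1_{G\cap G'}\1_{\{s>r\}}$ with $G\in\cF_t$ and $G'\in\sigma(\Xi^t|_{[0,r]})$, which generate the predictable $\sigma$-field after $t$. The property is preserved by linear combinations and monotone limits, since countably many sequences can be merged into one. The monotone class theorem applies.
\end{proof}

\begin{prop}\label{dppC}
The function $u$ is bounded and continuous. For $\theta\in\sD$ and $t>0$ we have, in {\rm(C)},
\begin{equation}\label{DPPC}
u(\theta)=\sup_l\E\Big[\int_0^te^{-\rho r}L_r\,dr+e^{-\rho t}u(\Theta_t)\Big].
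\end{equation}
\end{prop}

\begin{proof}
By \eqref{Pi}, with optimally coupled values of $R_0$, the payoffs $\Pi(\cdot,l)$ are equicontinuous on $\sD$. They are uniformly bounded, so the first assertion follows. Represent $l$ as in Lemma \ref{elem}(ii) and condition on $\cF_t$. By Remark \ref{flow}(ii),
\begin{equation}\label{split}
\Pi(\theta,l)=\E\Big[\int_0^te^{-\rho r}L_r\,dr+e^{-\rho t}\,\Pi\big(\theta',\ell(y,\Xi^0)\big)\big|_{\theta'=\Theta_t,\ y=\eta}\Big].
\end{equation}
This proves ``$\le$'' in \eqref{DPPC}. For $t=0$ it shows that controls depending on the noise alone give the same supremum $u$. Lemma \ref{elem}(i) selects among these an $\e$-optimal $\ell^{\theta'}$ for each $\theta'$. Now follow an arbitrary control on $[0,t]$ and $\ell^{\Theta_t}(\Xi^t)$ afterwards. Then \eqref{split} gives ``$\ge$'' up to $\e$.
\end{proof}

The next result is not used for Theorem \ref{main}.

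\begin{prop}\label{dppU}
In {\rm(U)}, $\sup_l\Pi$ is a bounded continuous function $V(m)$ of $m=\PP_{Z_0}\in\sP_2(S)$. In particular $v(x,q,\mu)=V(\delta_x\otimes\delta_q\otimes\mu)$. Moreover, with $m_t:=\PP_{Z_t}$,
\begin{equation}\label{DPPU}
V(m)=\sup_l\Big\{\E\int_0^te^{-\rho r}L_r\,dr+e^{-\rho t}V(m_t)\Big\}.
\end{equation}
\end{prop}

\begin{proof}
Let $V_t(\zeta)$ be the value, discounted to time $t$, of system (U) started at $t$ from $\zeta\in L^2(\cF_t;S)$. The parts of a control before and after $t$ can be chosen separately. So, by uniqueness, \eqref{DPPU} holds with $V_0(Z_0)$ and $V_t(Z_t)$ in place of $V(m)$ and $V(m_t)$. By symmetry, it remains to show that $V_t(\zeta)\le V_{t'}(\zeta')$ whenever $\PP_\zeta=\PP_{\zeta'}$.

Take a control $\ell(\eta,\Xi^t)$, and partition $S$ into countably many Borel sets $S_i$ of diameter at most $\e$. The $\sigma$-field $\cF_{t'}\supset\cG$ is atomless. Hence on each non-null event $\{\zeta'\in S_i\}$ we can define an $\cF_{t'}$-measurable pair $(\zeta'',\eta'')$ whose conditional law is that of $(\zeta,\eta)$ given $\{\zeta\in S_i\}$. Then $(\zeta'',\eta'')$ has the law of $(\zeta,\eta)$, and $|\zeta''-\zeta'|\le\e$. By Remark \ref{flow}(i), the control $\ell(\eta'',\Xi^{t'})$ earns from $\zeta''$ what the given control earns from $\zeta$. By \eqref{Pi} this is at most $V_{t'}(\zeta')+C_T\e+Ce^{-\rho T}$. Let $\e\to0$ and then $T\to\infty$.

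Continuity follows from \eqref{Pi}, since every coupling of two initial laws can be realized on $\cG$.
\end{proof}

\section{HJB equations and their viscosity solutions}

\subsection{The conditional law}

Define $\sJ^l_\pm$ as in \eqref{HJB}, with $\sA_\pm$ in place of $\sA$. Explicitly,
\begin{equation}\label{Jpm}
\sJ_\pm^l\f(\theta)=\sJ^l\f(\theta)\pm\beta(x,0,\mu,l)^-\Big[\1_{\{q=0\}}\big(\pa_q\f(\theta)\big)^\pm+\mu(\{0\})\big(\pa_\mu\f(\theta,0)\big)^\pm\Big].
\end{equation}

\begin{defn}
A continuous function $U$ on $\sD$ is a viscosity solution of \eqref{HJB} if, for every $\theta\in\sD$ and every test function $\f$ with $\f(\theta)=U(\theta)$,
\begin{align*}
U\le\f\text{ on }\sD\quad&\Longrightarrow\quad\rho\f(\theta)\le\sup_{l\ge0}\big[\sJ_+^l\f(\theta)+L(\theta,l)\big],\\
U\ge\f\text{ on }\sD\quad&\Longrightarrow\quad\rho\f(\theta)\ge\sup_{l\ge0}\big[\sJ_-^l\f(\theta)+L(\theta,l)\big].
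\end{align*}
\end{defn}

\begin{rem}
The last term of \eqref{Jpm} expresses the Neumann condition in relaxed form (cf.\ \cite[\S7]{CIL}). It vanishes when $q>0$ and $\mu(\{0\})=0$. It vanishes {\it everywhere} for the order book dynamics \cite[(4.12)]{MN} with buy orders of nonnegative size, because there $a=\lambda\int h\,d\nu^s$ and so $\beta=\int z\,d\nu^b\ge0$. For general $a$ it cannot be omitted. Indeed, if $h=0$, $\nu^b=0$ and $a=-1$, then $u=v=0$, and $\f=1-e^{-q}$ touches from above at $q=0$, where $\rho\f-\sJ^l\f-L=1$.
\end{rem}

We can now prove our main result.

\begin{thm}\label{main}
Under Assumption \ref{A}, the value function $u$ of system {\rm(C)} is a viscosity solution of \eqref{HJB}.
\end{thm}

\begin{proof}
Fix $\theta=(x,q,\mu)$ and a test function $\f$ with $\f(\theta)=u(\theta)$. Let $f,F$ be given by \eqref{fF}. We first show that
\begin{equation}\label{lin}
\E\f(\Theta_t)-\f(\theta)=\E\big[f(X_t,Q_t)-f(x,q)\big]+\E\big[F(R_t)-F(R_0)\big]+o(t).
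\end{equation}
For fixed $\omega$ and $s\in[0,1]$, put $R^s:=R_0+s(R_t-R_0)$ and $\theta^s:=(X_t,Q_t,\tilde\PP_{R^s})$. Differentiating $\f(\theta^s)-\tilde\E F(R^s)$ in $s$, we see that the error in \eqref{lin} is the expectation of
\[
I_t:=\int_0^1\tilde\E\Big[\big(\pa_\mu\f(\theta^s,R^s)-\pa_\mu\f(\theta,R^s)\big)(R_t-R_0)\Big]ds .
\]
By \eqref{D} we have $|R_t-R_0|\le\tilde D_t$, and $\theta^s$ lies within $\Delta_t:=|X_t-x|+D_t+\|D_t\|_2$ of $\theta$. For $M>0$, let $\varpi_M(\delta)$ be the supremum of $|\pa_\mu\f(\theta',y)-\pa_\mu\f(\theta,y)|$ over $y\in[0,M]$ and $\theta'$ within $\delta$ of $\theta$. It is bounded and tends to $0$ with $\delta$. Split the expectation according to whether $R_0+\tilde D_t\le M$. As $R_0$ and $\tilde D$ are independent, we get for $t\le1$
\[
|I_t|\le\varpi_M(\Delta_t)\,\tilde\E\tilde D_t+\frac CM\,\tilde\E\big[(R_0+\tilde D_t)\tilde D_t\big]\le Ct\Big(\varpi_M(\Delta_t)+\frac1M\Big).
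\]
The variable $\Delta_t$ does not depend on the control and tends to $0$ a.s. Since $M$ is arbitrary, \eqref{lin} follows by bounded convergence.

Now set
\[
G_t(l):=\E\Big[\int_0^te^{-\rho r}L_r\,dr+e^{-\rho t}\f(\Theta_t)\Big]-\f(\theta),\qquad
g_\pm(l):=\sJ_\pm^l\f(\theta)+L(\theta,l)-\rho\f(\theta).
\]
Apply Lemma \ref{step} to the two terms of \eqref{lin}. Both are $O(t)$, so discounting contributes $-\rho t\f(\theta)+o(t)$. Using \eqref{Lstep} and the independence of $R_0$ and $l$, we obtain
\[
\E\int_0^tg_-(l_r)\,dr-o(t)\le G_t(l)\le\E\int_0^tg_+(l_r)\,dr+o(t).
\]
If $u\le\f$, then \eqref{DPPC} gives $0\le\sup_lG_t(l)\le t\sup g_++o(t)$, so $\sup g_+\ge0$. If $u\ge\f$, then \eqref{DPPC} gives $0\ge G_t(l)\ge tg_-(l)-o(t)$ for each constant control $l$, so $\sup g_-\le0$.
\end{proof}

\subsection{The unconditional law}

The same argument applies to the original model, with the joint law as the state. We call $\Phi:\sP_2(S)\to\R$ a test function if there is a map $m\mapsto f_m\in\cC_2$, continuous for $\|\cdot\|$, such that
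\[
\Phi(m')-\Phi(m)=\int_0^1\!\!\int_Sf_{m+s(m'-m)}\,d(m'-m)\,ds,\qquad m,m'\in\sP_2(S).
\]
With $\mu$ denoting the third marginal of $m$, the Hamiltonians are
\[
H_\pm(m,f):=\int_S\ \sup_{l\ge0}\big[\sA_\pm^{l,\mu}f(x,q,y)+L(x,q,\mu,l)\big]\,m(dx\,dq\,dy).
\]
Split $S$ into four Borel sets according to which of $q,y$ vanish. On each of them the functions in brackets form a uniformly bounded equicontinuous family, indexed by $l$. By Lemma \ref{elem}(i), the supremum is Borel and has Borel $\e$-maximizers. As before, $H_+=H_-$ if $\beta\ge0$ at zero liquidity.

\begin{thm}\label{joint}
Under Assumption \ref{A}, the value function of \cite{MN} is $v(x,q,\mu)=V(\delta_x\otimes\delta_q\otimes\mu)$, and $V$ is a viscosity solution in the following sense. For every $m\in\sP_2(S)$ and every test function $\Phi$ with $\Phi(m)=V(m)$,
\[
V\le\Phi\ \Longrightarrow\ \rho\Phi(m)\le H_+(m,f_m),\qquad
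V\ge\Phi\ \Longrightarrow\ \rho\Phi(m)\ge H_-(m,f_m).
\]
\end{thm}

\begin{proof}
The first assertion is in Proposition \ref{dppU}. Put $m^s:=m+s(m_t-m)$. By \eqref{D}, $\cW_2(m^s,m)\le\|Z_t-Z_0\|_2\to0$, uniformly in $s\in[0,1]$ and in the control. The first bound of Lemma \ref{step}, applied to $f_{m^s}-f_m$, therefore gives
\[
\Phi(m_t)-\Phi(m)=\E\big[f_m(Z_t)-f_m(Z_0)\big]+o(t).
\]
We combine this with Lemma \ref{step}, \eqref{Lstep} and \eqref{DPPU}. If $V\le\Phi$, we get $0\le t[H_+(m,f_m)-\rho\Phi(m)]+o(t)$. If $V\ge\Phi$, we use the control $l_r\equiv\hat l(Z_0)$, where $\hat l$ is a Borel $\e$-maximizer in $H_-(m,f_m)$, and get $0\ge t[H_-(m,f_m)-\e-\rho\Phi(m)]-o(t)$. Divide by $t$, and let $t\to0$ and then $\e\to0$.
\end{proof}

\section{A Final Remark}

In \cite[\S7]{MN} the equilibrium utility of \cite{MWZ} is identified with $v(x,q,\delta_q)$. The choice between (U) and (C) affects this function. In the example of Theorem \ref{counter} with $k=0$, system (C) gives $e^{\bar\mu_t}=e^q+\int_0^th(X_r)dr$. At $x=3/2$, Jensen's inequality then yields
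\[
u(x,q,\delta_q)=\E\int_0^\infty\frac{e^{-\rho t}\,dt}{e^q+\int_0^tX_r\,dr}>\int_0^\infty\frac{e^{-\rho t}\,dt}{e^q+tx}=v(x,q,\delta_q).
\]
Since all sellers face the same mid price, we regard $u$ as the more natural candidate. Like \cite{MN}, we have not addressed the uniqueness of viscosity solutions.

\end{document}
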